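# Causal Effect Estimation in lvLiNGAM Beyond the Root-n Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent variable linear non-Gaussian acyclic models (lvLiNGAM), one proxy or one instrument can identify a causal effect, and cumulants estimate it at the rate $n^{-1/2}$. We ask whether this rate is optimal for the one-sided, Gamma-type noises on which such estimators are tested. For every causal graph, all shape parameters and generic edge weights, we prove that the local minimax rate is $n^{-1/\kappa^*}$ up to logarithmic factors. The exponent $\kappa^*\le 2$ is given by a max–min formula over the subspaces spanned by columns of the mixing matrix. It can be arbitrarily small, whereas no function of finitely many sample cumulants improves on $n^{-1/2}$. The rate depends on the signs of the edge weights, and an edge from the proxy to the treatment can make it strictly faster.

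## 1 Introduction

Latent confounding usually prevents the recovery of a causal effect from observational data. Linear models with independent non-Gaussian noises are an important exception. Their mixing matrix is determined up to the order and scale of its columns (Eriksson & Koivunen, 2004), and Tramontano et al. (2024) characterized the effects that are identifiable as a result.

Tramontano et al. (2025) turned identification into estimation in two setups: a single proxy for several confounders, and a single instrument for several treatments. Their estimators solve polynomial equations in sample cumulants. In their main experiments, all noises are Gamma distributed with shape between $0.1$ and $1$.

Such noises have densities that are singular at an endpoint. In a regression without confounding, an error of shape $\alpha<2$ allows the slope to be estimated at the rate $n^{-1/\alpha}$ (Smith, 1994). Confounders blur this singularity by convolution, while a proxy or an instrument allows some noises to be cancelled. This raises the question studied here: *how fast can a confounded effect be estimated, and how does the causal graph determine the rate?*

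### 1.1 Contribution

Our first contribution is the optimal exponent for an arbitrary graph (Theorem 3.2). The lower bound holds even for known Gamma noises, and the upper bound holds over a nonparametric class. We apply it to the two setups above.

1. For proxy graphs we give the exponent in closed form (Section 3.1). An edge from the proxy to the treatment never worsens it and can improve it.
2. For underspecified instruments we give closed-form bounds. They coincide whenever the optimal rate is $1/n$ or faster (Section 3.2).

Our second contribution is an estimator that attains the rate (Section 4). Estimators based on finitely many cumulants cannot do so when $\kappa^*<2$ (Theorem 3.4).

## 2 Problem Definition

### 2.1 Notation

Let $\mathcal G$ be a directed acyclic graph on $[p]$ with $d$ observed nodes. We assume it is canonical: each latent node has no parents and at least two children. We write $x_+=\max(x,0)$, and $\mathbb P_n$ for the average over $n$ i.i.d. observations.

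The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These depend only on the graph and on the parameter sets $\Theta$ and $\mathcal F$ defined below.

### 2.2 Model

Let $\mathbf A$ collect the edge weights, with blocks $\mathbf A_{o,o}$ and $\mathbf A_{o,l}$ for edges leaving observed and latent nodes. The observed vector is

$$
\mathbf V=\mathbf B\mathbf N,\qquad \mathbf B=(\mathbf I-\mathbf A_{o,o})^{-1}[\,\mathbf I\mid \mathbf A_{o,l}\,]\in\mathbb R^{d\times p}.
$$

The columns of $\mathbf B$ are $B_1,\dots,B_p$. The target is the total effect $b=b(\mathbf A)=\mathbf B_{Y,T}$ of an observed node $T$ on an observed descendant $Y$.

Fix *shapes* $\alpha_1,\dots,\alpha_p>0$, and write $\alpha(S)=\sum_{j\in S}\alpha_j$. The class $\mathcal F$ consists of independent noises $N_j=\mu_j+X_j$, where $|\mu_j|\le M$ and $X_j$ has density $x^{\alpha_j-1}g_j(x)$ on $(0,\infty)$. We require that $g_j'$ be absolutely continuous and that

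$$
g_j(0)\ge 1/M,\qquad |g_j^{(i)}(x)|\le Me^{-x/M}\quad\text{a.e.},\quad i=0,1,2.
$$

Both $\mu_j$ and $g_j$ are unknown. We take $M$ large enough that $\mathcal F$ contains a product of Gamma laws. By the Arzelà–Ascoli theorem, $\mathcal F$ is weakly compact, and moments are continuous on it.

### 2.3 Minimax Rate

For $F\subseteq[p]$, let $U_F=\operatorname{span}\{B_j:j\in F\}$, and let $Q_F$ be the orthogonal projection onto $U_F^\perp$. The set $F$ is a *flat* if $B_j\notin U_F$ for all $j\notin F$.

We call $\mathbf A^0$ *regular* if two conditions hold.

- Every minor of $\mathbf B$ that is not the zero polynomial is nonzero at $\mathbf A^0$.
- For every family $\mathcal S$ of flats, the rational maps $\mathbf A\mapsto (Q_F)_{F\in\mathcal S}$ and $\mathbf A\mapsto((Q_F)_{F\in\mathcal S},b)$ have their generic rank at $\mathbf A^0$.

All parameters outside a proper algebraic subset are regular, and they all have the same flats. Since the graph is canonical, no two columns are then proportional.

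Let $\Theta$ be a sufficiently small closed ball around a regular $\mathbf A^0$. It does not shrink with $n$. The minimax rate is

$$
r_n=\inf\Big\{r:\ \text{some estimator }\hat b\text{ has }\sup_{\Theta\times\mathcal F}\mathbb P(|\hat b-b|>r)\le \tfrac14\Big\}.
$$

Remark 4.1 explains how to dispense with knowledge of $\Theta$ when $b$ is identifiable.

## 3 Main Results

Given a flat $F$, group the indices $j\notin F$ into *classes* according to the line spanned by $Q_FB_j$. A class is *mixed* if its vectors point in both directions along that line.

**Definition 3.1.** The *cost* of a flat is $\kappa(F)=a(F)+e(F)$, where

$$
a(F)=\alpha([p]\setminus F),\qquad e(F)=\sum_{C\text{ mixed class of }F}(\alpha(C)-1)_+ .
$$

A direction $\dot{\mathbf A}$ at $\mathbf A^0$ induces derivatives $\dot B_j$ and $\dot b$. It *moves* $F$ if $\dot B_j\notin U_F$ for some $j\in F$. Set

$$
\kappa^*=\min\Big\{2,\ \max_{\dot{\mathbf A}:\,\dot b\neq0}\ \min_{F\text{ moved by }\dot{\mathbf A}}\kappa(F)\Big\}.\tag{1}
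$$

Every direction with $\dot b\ne0$ moves $\{T\}$, because $\mathbf B_{T,T}=1$. Classes and costs are constant on $\Theta$. To evaluate (1), one adds flats in order of cost until the linear conditions for not moving them force $\dot b=0$.

**Theorem 3.2.** *For every canonical graph, all shapes, every regular $\mathbf A^0$ and all large $n$,*

$$
\big(n\log^{2p+3}n\big)^{-1/\kappa^*}\ \lesssim\ r_n\ \lesssim\ \Big(\frac{\log^{p+3}n}{n}\Big)^{1/\kappa^*}.
$$

*The lower bound remains valid when the noises have known Gamma laws.*

The proof is in Appendix B. The intuition is as follows. With probability about $h^{a(F)}$, all noises outside $F$ lie within $h$ of their endpoints. The observation then falls in a tube of radius about $h$ around a translate of $U_F$. Noises in a mixed class can also cancel each other, which raises the mass of the tube to about $h^{a(F)-e(F)}$. The singular part is visible against this background when $nh^{2a(F)}\gg h^{a(F)-e(F)}$, that is, when $nh^{\kappa(F)}\gg1$.

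There are simpler bounds that ignore signs. Call a nonzero linear combination of the observed variables a *residual* if the set of noises it involves is inclusion-minimal. Residuals are the normal vectors of the flats with $\dim U_F=d-1$. The *weight* of a residual is the total shape $a(F)$ of its noises.

**Corollary 3.3.** *Let $a^*$ be the smallest $a$ such that every direction with $\dot b\neq0$ moves the flat of some residual of weight at most $a$. Then $a^*$ does not depend on $\mathbf A^0$, and*

$$
\min\{2,a^*\}\le\kappa^*\le\max\{a^*,\,2a^*-1\}.
$$

*In particular, $\kappa^*=a^*$ if $a^*\le1$, and $\kappa^*<2$ if $a^*<3/2$.*

*Proof.* Each proper $U_F$ is the intersection of the hyperplanes $U_H$ over flats $H\supseteq F$. If $F$ is moved, then one of these $H$ is moved, and $a(H)\le a(F)$. So $a^*$ is the max–min value in (1) with $a$ in place of $\kappa$. The bounds follow from $0\le e(F)\le(a(F)-1)_+$. The value $a^*$ is determined by the ranks in Section 2.3, which agree at all regular points. ∎

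**Theorem 3.4.** *Fix $k$. If $\hat b$ is restricted to functions of the sample cumulants of order at most $k$, then the minimax rate is $\gtrsim n^{-1/2}$. This holds for all shapes, even with known Gamma noises.*

### 3.1 Proxy Variable

The proxy model with $l$ confounders is

$$
Z=\sum_j u_jL_j+N_Z,\qquad T=\beta Z+\sum_j v_jL_j+N_T,\qquad Y=bT+\sum_j w_jL_j+N_Y .
$$

Here $B_Z=(1,\beta,\beta b)$, $B_T=(0,1,b)$ and $B_Y=(0,0,1)$. The latent columns are unconstrained, so they can be held fixed while $b$ and $\beta$ vary. At a regular point any three columns are independent. The nontrivial flats are therefore the singletons and the pairs.

#### 3.1.1 No Edge from Proxy to Treatment

Let $s=\alpha_Y+\alpha_Z+\sum_j\alpha_{L_j}$. Put $c_Z=0$ and $c_{L_j}=w_j/u_j$. For $i\in\{Z,L_1,\dots,L_l\}$, consider the residual

$$
Y-bT-c_iZ=N_Y-c_iN_Z+\sum_j(w_j-c_iu_j)L_j .\tag{2}
$$

Set $\kappa_i=s-\alpha_i$ if all coefficients on the right are nonnegative. Otherwise set $\kappa_i=s-\alpha_i+(s-\alpha_i-1)_+$.

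**Theorem 3.5.** *In the graph without the edge $Z\to T$, the exponent $\kappa^*$ equals*

$$
\kappa_0:=\min\{2,\ s,\ \kappa_Z,\ \kappa_{L_1},\dots,\kappa_{L_l}\}.
$$

*Proof.* We have $\dot B_T=\dot b\,B_Y$. So a direction with $\dot b\neq0$ moves every flat that contains $T$ but not $Y$. If the other columns are held fixed, it moves no other flat. The classes of $\{T\}$ are singletons, so its cost is $s$. The flat $\{T,i\}$ has residual (2), so its cost is $\kappa_i$. ∎

**Example 3.6.** Let $l=3$, and let all shapes equal $\alpha$. If some residual (2) has nonnegative coefficients, then $\kappa^*=\min\{2,4\alpha\}$. Otherwise there are four regimes.

| Shape | $\alpha\le\frac14$ | $\frac14\le\alpha\le\frac13$ | $\frac13\le\alpha\le\frac25$ | $\alpha\ge\frac25$ |
|---|---|---|---|---|
| $\kappa^*$ | $4\alpha$ | $8\alpha-1$ | $5\alpha$ | $2$ |

In the third regime the optimal flat is the line $\{T\}$. Thus hyperplanes alone do not suffice in (1).

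#### 3.1.2 With an Edge from Proxy to Treatment

**Theorem 3.7.** *In the graph with the edge $Z\to T$, let $\kappa'$ be the second smallest of the costs $\kappa(\{Z,i\})$, $i\in\{Y,L_1,\dots,L_l\}$, counted with multiplicity. Then*

$$
\kappa^*=\min\{\kappa_0,\ \kappa(\{Z\}),\ \kappa'\}.
$$

*Proof.* Let $\dot b\neq0$. The flats containing $T$ but not $Y$ are moved as before. Their costs are unchanged, since (2) does not involve $\beta$.

The vector $\dot B_Z=\dot\beta B_T+\beta\dot bB_Y$ is nonzero and has first coordinate zero. Hence $\{Z\}$ is moved. Any two of the planes $U_{\{Z,i\}}$ meet in $U_{\{Z\}}$, so at most one of them is not moved.

Conversely, fix $i$. Since $B_T\notin U_{\{Z,i\}}$, some $\dot\beta$ gives $\dot B_Z\in U_{\{Z,i\}}$. If the latent columns are held fixed, no flats are moved beyond those already listed. ∎

For example, take $l=1$, $\alpha_T=1/4$ and all other shapes $1/2$. Up to logarithms, the optimal rate is $n^{-1}$ without the edge and $n^{-4/3}$ with it. This is the edge that makes the estimator of Kivva et al. (2023) inconsistent.

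### 3.2 Underspecified Instrumental Variable

Consider one instrument $I$ and $k$ treatments, each with its own confounder:

$$
T^i=\pi_iI+v_iL_i+N_i,\qquad Y=\sum_i b_iT^i+\sum_i w_iL_i+N_Y .
$$

Put $m=\alpha_Y+\sum_i\min\{\alpha_{T^i},\alpha_{L_i}\}$ and $\Delta_i=(\alpha_{L_i}-\alpha_{T^i})_+$.

**Theorem 3.8.** *For the effect $b_1$, Corollary 3.3 holds with*

$$
a^*=\min\Big\{m+\Delta_1,\ \max\big\{m+\max_{i\neq1}\Delta_i,\ \ \alpha_{T^1}+\alpha_{L_1}\big\}\Big\},
$$

*where an empty maximum is zero.*

*Proof.* Let $c_i=w_i/v_i$. Up to scale, the residuals are $I$, the first-stage residuals $T^i-\pi_iI$, and, for $S\subseteq[k]$,

$$
R_S=Y-\sum_ib_iT^i-\sum_{i\in S}c_i(T^i-\pi_iI)=N_Y+\sum_{i\notin S}w_iL_i-\sum_{i\in S}c_iN_i .
$$

The coefficients of $R_S$ record $b_i$ for $i\notin S$, $b_i+c_i$ for $i\in S$, and $\sum_{i\in S}c_i\pi_i$. The least weight of an $R_S$ is $m$, attained at $S_0=\{i:\Delta_i>0\}$. Subject to $i\notin S$, it is $m+\Delta_i$, attained at $S_0\setminus\{i\}$.

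For the upper bound, $R_{S_0\setminus\{1\}}$ determines $b_1$. If $\Delta_1>0$, there is a second route. The residuals $R_{S_0}$ and $R_{S_0\setminus\{i\}}$, $i\neq1$, determine $b_1+c_1$ and $c_1\pi_1$. The residual $T^1-\pi_1I$ determines $\pi_1$, and hence $b_1$.

For the lower bound, vary $b_1$ in three ways.

- Varying $b_1$ alone moves only residuals $R_S$. Hence $a^*\ge m$.
- For $i\ne1$, take $\dot b_1=-\dot c_1=\pi_i$ and $\dot b_i=-\dot c_i=-\pi_1$. This moves only those $R_S$ with $\{1,i\}\not\subseteq S$. Hence $a^*\ge m+\min\{\Delta_1,\Delta_i\}$.
- Vary $(b_1,c_1,\pi_1)$ with $b_1+c_1$ and $c_1\pi_1$ fixed. This moves only $T^1-\pi_1I$ and those $R_S$ with $1\notin S$. Hence $a^*\ge\min\{m+\Delta_1,\alpha_{T^1}+\alpha_{L_1}\}$.

The maximum of these bounds is the stated value. ∎

## 4 Estimation

If $\kappa^*=2$, cumulants attain the upper bound (Lemma B.3). Suppose now that $\kappa^*<2$.

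For each proper flat $F$, choose $\xi_F\in U_F^\perp$ at $\mathbf A^0$ with $\xi_F^\top B_j\neq0$ for all $j\notin F$. Let $\omega_F$ be a smooth probability density on $\mathbb R^d$, supported in a small ball around $\xi_F$. If this ball and $\Theta$ are small enough, then for each $j\notin F$,

$$
\xi^\top Q_F(\mathbf A')B_j(\mathbf A)\ \text{ has constant sign and modulus}\asymp1\tag{3}
$$

over $\xi\in\operatorname{supp}\omega_F$ and $\mathbf A,\mathbf A'\in\Theta$. For a bandwidth $h$, define

$$
\psi_F(x)=\int e^{\mathrm i\xi^\top x}\omega_F(\xi)\,d\xi,\qquad 
\Psi_{F,\mathbf A',y}(x)=\psi_F\big(Q_F(\mathbf A')(x-y)/h\big).
$$

This oscillating function is concentrated within distance about $h$ of $y+U_F(\mathbf A')$. Let $\mathcal Y$ be a ball containing all possible values of $\mathbf B\mu$.

**Algorithm 1.**

1. Set $h=(\log^{p+3}n/n)^{1/\kappa^*}$ and $\lambda=\log n/\sqrt n$.
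2. Let $\mathcal S$ be the family of nonempty proper flats with $\kappa(F)\le\kappa^*$.
3. Let $\mathcal N$ be an $h^4$-net of $\Theta\times\mathcal Y$ of size polynomial in $n$.
4. For each $F\in\mathcal S$, let $(\hat{\mathbf A}_F,\hat y_F)$ maximize over $(\mathbf A',y)\in\mathcal N$ the score
$$
|\mathbb P_n\Psi|-\operatorname{pen}(\Psi),\qquad \operatorname{pen}(\Psi)=\lambda\sqrt{\mathbb P_n|\Psi|^2}+\lambda^2,\qquad \Psi=\Psi_{F,\mathbf A',y}.
$$
5. Let $\hat{\mathbf A}$ minimize $\max_{F\in\mathcal S}\|Q_F(\mathbf A')-Q_F(\hat{\mathbf A}_F)\|$ over $\mathbf A'\in\Theta$.
6. Return $b(\hat{\mathbf A})$.

The penalty in line 4 accounts for misplaced tubes, which can contain many more observations than the correct one.

**Remark 4.1 (From local to global).** Suppose we know only that $\mathbf A$ lies in a compact set $\mathcal K$ of regular parameters with a common $\kappa^*$, and that $b$ is identifiable on $\mathcal K\times\mathcal F$. Cover $\mathcal K$ by the interiors of finitely many balls $\Theta$. For some $\varepsilon>0$, the $\varepsilon$-neighborhood of each point of $\mathcal K$ lies in one of them.

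Fit the model by minimum Lévy–Prokhorov distance to the empirical law, and select such a ball for the fitted parameter. By compactness, with probability tending to one, this ball contains a parameter that represents the true law. Running the local estimator in it attains the upper bound of Theorem 3.2 at each point of $\mathcal K\times\mathcal F$.

## 5 Related Work

Cumulant methods for confounded linear models include Kivva et al. (2023), Schkoda et al. (2024), Tramontano et al. (2025), Cai & Hara (2026), and Nath & Yuan (2026). Chen & Bickel (2006) and Auddy & Yuan (2023) study optimality in independent component analysis with a square mixing matrix, at the root-$n$ scale. Plumbley (2003) uses nonnegativity to separate sources. We know of no earlier determination of nonregular minimax rates for overcomplete mixtures or for lvLiNGAM.

The one-dimensional mechanisms are classical. A density singularity of order $|x|^{a-1}$ can be located at the rate $n^{-1/a}$ at a pole ($a<1$) or at an endpoint ($a<2$). At an interior cusp with $1<a<3/2$, the rate is $n^{-1/(2a-1)}$ (Prakasa Rao, 1968; Ibragimov & Has'minskii, 1981). Smith (1994) and Chernozhukov & Hong (2004) treat nonregular regression. These exponents are our costs for hyperplanes. The new points are the costs in higher codimension, their combination through the graph, and the proof that intersecting singularities give no further polynomial gain.

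Several ideas in our proofs have precedents. Spans of columns govern the smoothness of box splines (de Boor et al., 1993). Wang (1995) locates singularities by large wavelet coefficients. Our lower bound uses power counting over nested subspaces, in the spirit of Weinberg (1960).

## 6 Consequences for the Experiments

We report no simulations, but the theory applies directly to the Gamma design of Tramontano et al. (2025, Appendix D). Their graphs $\mathcal G_1$ and $\mathcal G_3$ are the two proxy graphs with $l=1$. Shapes are drawn uniformly from $(0.1,1)$, and edge weights have random signs. We take these draws to be independent.

The residuals (2) are $N_Y+w_1L_1$ and $N_Y-(w_1/u_1)N_Z$. Each has weight below $2$. One of them has nonnegative coefficients unless $u_1$ and $w_1$ are both negative. So cumulants are polynomially suboptimal with probability at least $3/4$ over the design.

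Moreover, $\kappa^*<1$ whenever $\alpha_Y+\min\{\alpha_Z,\alpha_{L_1}\}<1$. This event has probability

$$
\int_0^{8/9}\big(1-(1-x)^2\big)\,dx=\frac{1216}{2187}>0.55 .
$$

For a majority of these instances, the optimal error therefore decays faster than $1/n$.

## 7 Conclusion

For Gamma-type noises, formula (1) gives the optimal rate exponent of every total effect in every lvLiNGAM at generic edge weights. The logarithmic factors are not optimized. Our estimator uses the shapes and a grid search, and adaptive, practical estimators remain to be developed.

## References

- Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
- Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.
- Cai, M. and Hara, H. (2026). Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984.
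- Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* 34.
- Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72.
- de Boor, C., Höllig, K. and Riemenschneider, S. (1993). *Box Splines*. Springer.
- Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11.
- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Kivva, Y., Salehkaleybar, S. and Kiyavash, N. (2023). A cross-moment approach for causal effect estimation. *NeurIPS*.
- Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44.
- Nath, A. and Yuan, M. (2026). Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772.
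- Plumbley, M. D. (2003). Algorithms for nonnegative independent component analysis. *IEEE Trans. Neural Netw.* 14.
- Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* 39.
- Schkoda, D., Robeva, E. and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- Smith, R. L. (1994). Nonregular regression. *Biometrika* 81.
- Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M. and Kiyavash, N. (2024). Causal effect identification in LiNGAM models with latent confounders. *ICML*. arXiv:2406.02049.
- Tramontano, D., Kivva, Y., Salehkaleybar, S., Drton, M. and Kiyavash, N. (2025). Causal effect identification in lvLiNGAM from higher-order cumulants. *ICML*. arXiv:2506.05202.
- Wang, Y. (1995). Jump and sharp cusp detection by wavelets. *Biometrika* 82.
- Weinberg, S. (1960). High-energy behavior in quantum field theory. *Phys. Rev.* 118.

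## Appendix A. Notions of Local Geometry

**Lemma A.1.** *Let $\mathcal S$ be a family of flats.*

*(a) If every direction with $\dot b\ne0$ moves a member of $\mathcal S$, then for $\mathbf A,\mathbf A'\in\Theta$,*
$$|b(\mathbf A)-b(\mathbf A')|\lesssim\max_{F\in\mathcal S}\|Q_F(\mathbf A)-Q_F(\mathbf A')\|.$$

*(b) Otherwise, there is a smooth curve $\mathbf A(t)$ with $\mathbf A(0)=\mathbf A^0$ and $\dot b(0)\neq0$ along which every $Q_F$, $F\in\mathcal S$, is constant.*

*Proof.* Differentiating $Q_FB_j=0$ gives $\dot Q_FB_j=-Q_F\dot B_j$ for $j\in F$. The derivative of an orthogonal projection vanishes if it vanishes on the kernel. Hence $F$ is moved exactly when $\dot Q_F\neq0$.

By regularity, $Q=(Q_F)_{F\in\mathcal S}$ and $(Q,b)$ have constant rank near $\mathbf A^0$. In case (a) the two ranks agree. The constant rank theorem then expresses $b$ locally as a smooth function of $Q$. In case (b), the fiber of $Q$ through $\mathbf A^0$ is a manifold whose tangent space contains a direction with $\dot b\neq0$. ∎

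## Appendix B. Additional Proofs

### B.1 Upper Bound in Theorem 3.2

All estimates in this subsection are uniform over $\Theta\times\mathcal F$. Let $\phi_j$ be the characteristic function of $X_j$.

**Lemma B.1.** *We have $|\phi_j(t)|\lesssim(1+|t|)^{-\min\{\alpha_j,2\}}$. If $\alpha_j<2$, then as $|t|\to\infty$,*

$$
\phi_j(t)=g_j(0)\Gamma(\alpha_j)\,|t|^{-\alpha_j}e^{\mathrm i\pi\alpha_j\operatorname{sgn}(t)/2}\,(1+o(1)).
$$

*Proof.* Drop the index $j$, and write the density as $g(0)x^{\alpha-1}e^{-x}+R(x)$. The first term has Fourier transform $g(0)\Gamma(\alpha)(1-\mathrm it)^{-\alpha}$.

For $i\le 2$ we have $|R^{(i)}(x)|\lesssim x^{\alpha-i}$ on $(0,1]$, with exponential decay beyond. For $|t|\ge1$, split the Fourier integral of $R$ at $1/|t|$, and integrate by parts twice on the unbounded piece. Its modulus is

$$
\lesssim |t|^{-\alpha-1}+t^{-2}\Big(1+\int_{1/|t|}^1x^{\alpha-2}dx\Big).
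$$

This is $o(|t|^{-\alpha})$ if $\alpha<2$, and $O(t^{-2})$ otherwise. ∎

**Lemma B.2.** *If $F$ is a proper flat with $a(F)<2$, then for $0<r\le1/2$,*

$$
\mathbb P(\|Q_F\mathbf BX\|\le r)\lesssim r^{a(F)-e(F)}\log^p(1/r).
$$

*Proof.* Write $a=a(F)$. Partition $[0,\infty)$ into $[0,r]$, the intervals $(2^{q-1}r,2^qr]$ with $q\geq1$ and $2^qr\le1$, and the remaining half-line. Assign these cells the sizes $r$, $2^qr$ and $1$.

A cell of size $t$ has $X_j$-probability $\lesssim t^{\alpha_j}$. Its intersection with an interval of length $O(r)$ has probability $\lesssim t^{\alpha_j}r/t$.

Fix a cell for each $j\notin F$. There are $O(\log^p(1/r))$ choices. Let $i$ have the largest size $t$, and let $C$ be its class. Let $i'$ have the largest size $s$ outside $C$; if there is no such index, put $s=r$.

The vectors $Q_FB_i$ and $Q_FB_{i'}$ are independent. Given the other variables, the event therefore confines $X_i$, and $X_{i'}$ if present, to intervals of length $O(r)$. So this choice of cells contributes at most a constant times

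$$
t^{\alpha(C)}s^{a-\alpha(C)}\cdot\frac rt\cdot\frac rs=r^2\,t^{\alpha(C)-1}s^{a-\alpha(C)-1}.\tag{4}
$$

There are three cases.

- If $\alpha(C)\le1$, then $t\ge s\ge r$ bounds (4) by $r^2s^{a-2}\le r^a$.
- If $C$ is not mixed, its terms cannot cancel. The event then forces $t\lesssim s$, and (4) is again $\lesssim r^a$.
- If $C$ is mixed and $\alpha(C)>1$, then $t\le1$ and $s\ge r$ bound (4) by $r^{a-\alpha(C)+1}=r^{a-e(F)}$. ∎

**Proof of the upper bound when $\kappa^*<2$.** Fix $F\in\mathcal S$, and write $a=a(F)$ and $e=e(F)$. Note that $\alpha_j\le a<2$ for $j\notin F$. With $Q'=Q_F(\mathbf A')$,

$$
\mathbb E\Psi_{F,\mathbf A',y}(\mathbf V)=\int\omega_F(\xi)\,e^{\mathrm i\xi^\top Q'(\mathbf B\mu-y)/h}\prod_{j=1}^p\phi_j(\xi^\top Q'B_j/h)\,d\xi.\tag{5}
$$

*Step 1: the true tube.* Take $(\mathbf A',y)=(\mathbf A,\mathbf B\mu)$. The factors with $j\in F$ equal one. By (3) and Lemma B.1, the remaining product has modulus $\asymp h^a$ and asymptotically constant phase.

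Since $\psi_F$ is a Schwartz function, we also have
$$\mathbb E|\Psi|^2\lesssim\sum_{q\ge0}2^{-3q}\,\mathbb P(\|Q_F\mathbf BX\|\le2^qh).$$
Using Lemma B.2, we obtain

$$
|\mathbb E\Psi|\gtrsim h^a,\qquad \mathbb E|\Psi|^2\lesssim h^{a-e}\log^pn.\tag{6}
$$

Passing to the nearest point of $\mathcal N$ changes $\Psi(x)$ by $O(h^3(1+\|x\|))$. So (6) holds at that point too.

*Step 2: concentration.* We have $|\Psi|\le1$, and $\mathcal N$ has polynomial size. Apply Bernstein's inequality to $\Psi$ and $|\Psi|^2$ with a union bound. With probability tending to one, at every point of $\mathcal N$,

$$
|\mathbb P_n\Psi-\mathbb E\Psi|\le\operatorname{pen}(\Psi)\lesssim\lambda\sqrt{\mathbb E|\Psi|^2}+\lambda^2 .
$$

On this event, each score lies between $|\mathbb E\Psi|-2\operatorname{pen}(\Psi)$ and $|\mathbb E\Psi|$.

Now $\lambda^2=h^{\kappa^*}/\log^{p+1}n$ and $\kappa^*\ge a+e$. So the penalty at the net point of Step 1 is $o(h^a)$. Its score is therefore $\gtrsim h^a$, and the maximizer satisfies $|\mathbb E\Psi|\gtrsim h^a$.

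*Step 3: localization.* Let $\hat Q=Q_F(\hat{\mathbf A}_F)$. In (5), the factors with $j\notin F$ have product $O(h^a)$. Hence for every $j\in F$,

$$
1\lesssim\int\omega_F(\xi)\big(1+|\xi^\top\hat QB_j|/h\big)^{-\min\{\alpha_j,2\}}d\xi .
$$

The right side tends to zero uniformly as $\|\hat QB_j\|/h\to\infty$. Thus $\|\hat QB_j\|\lesssim h$ for all $j\in F$. The kernels of $\hat Q$ and $Q_F(\mathbf A)$ have equal dimension, so $\|\hat Q-Q_F(\mathbf A)\|\lesssim h$.

Line 5 of the algorithm now gives $\|Q_F(\hat{\mathbf A})-Q_F(\mathbf A)\|\lesssim h$ for all $F\in\mathcal S$. By (1), Lemma A.1(a) applies to $\mathcal S$. Hence $|b(\hat{\mathbf A})-b|\lesssim h$. ∎

The next lemma covers $\kappa^*=2$.

**Lemma B.3.** *For all shapes, $r_n\lesssim n^{-1/2}$.*

*Proof.* A non-Gaussian law with an exponential moment has infinitely many nonzero cumulants (Marcinkiewicz, 1939). By compactness of $\mathcal F$, there is a $K$ such that $N_T$ always has a cumulant of modulus $\gtrsim1$ at some order $k_0\in[2p-1,K]$.

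The $k$-th cumulant tensor of $\mathbf V$ is $\sum_jc_{jk}B_j^{\otimes k}$, where $c_{jk}$ is the $k$-th cumulant of $N_j$. Fit these expressions for $2p-1\le k\le K$ to the sample cumulants by minimum distance. Here $\mathbf A'$ ranges over $\Theta$, and the $c_{jk}$ range over a box containing all their possible values. The fitted and true tensors differ by $O_P(n^{-1/2})$, uniformly.

Contract their difference at order $k_0$ with the following vectors.

- For each $j\neq T$, use one unit vector orthogonal to $B_j$ and one orthogonal to the fitted column $\hat B_j$. Choose both to have inner product $\gtrsim1$ with $B_T$.
- Use a unit vector orthogonal to $\hat B_T$ whose inner product with $B_T$ is $\operatorname{dist}(B_T,\mathbb R\hat B_T)$.
- Use $B_T$ in any remaining slots.

Only the term $c_{Tk_0}B_T^{\otimes k_0}$ survives. Thus $\operatorname{dist}(B_T,\mathbb R\hat B_T)=O_P(n^{-1/2})$. Both columns are bounded and have $T$-entry one, so their $Y$-entries differ by $O_P(n^{-1/2})$. ∎

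### B.2 Lower Bound in Theorem 3.2

Write $\kappa=\kappa^*$. By (1) and Lemma A.1(b), there is a curve $\mathbf A(t)$ in $\Theta$ with $\dot b(0)\neq0$ along which $U_F$ is constant whenever $\kappa(F)<\kappa$.

Fix a product Gamma density $f$ in $\mathcal F$, with $\mu=0$. Let $q_t$ be the density of $\mathbf B(t)X$. We will show, for small $\delta$ and $\Lambda=\log(1/\delta)$, that

$$
\int(\sqrt{q_0}-\sqrt{q_\delta})^2\lesssim\delta^\kappa\Lambda^{2p+2}.\tag{7}
$$

Given (7), take $\delta=(n\log^{2p+3}n)^{-1/\kappa}$. The two $n$-sample laws then have total variation distance $o(1)$, while their effects differ by $\asymp\delta$. The lower bound follows from Le Cam's two-point argument.

**Step 1: a lower bound on the density.** For $x\in(0,\infty)^p$, put $\bar x_j=\min\{x_j,1\}$ and

$$
m(x)=f(x)\prod_j\bar x_j,\qquad \operatorname{vol}(x)=\max_J\prod_{j\in J}\bar x_j,\qquad D(x)=\frac{m(x)}{\operatorname{vol}(x)} .
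$$

Here $J$ ranges over the index sets of column bases. Note that $m(x)\lesssim\prod_j\bar x_j^{\alpha_j}$. For a maximizing $J$, basis exchange gives

$$
B_i\in\operatorname{span}\{B_j:j\in J,\ \bar x_j\ge\bar x_i\}\quad\text{for all }i.\tag{8}
$$

For any basis $J$,

$$
q_t(v)=|\det\mathbf B_J|^{-1}\int f(y)\,dy_{J^c},\qquad y_J=\mathbf B_J^{-1}(v-\mathbf B_{J^c}y_{J^c}).\tag{9}
$$

Take $v=\mathbf B(t)x$ and a maximizing $J$. Restrict the integral to $|y_i-x_i|\le c\bar x_i$ for $i\notin J$, with $c$ a small constant. By (8), $|y_j-x_j|\le\bar x_j/2$ for all $j$, so $f(y)\asymp f(x)$. Therefore

$$
q_t(\mathbf B(t)x)\gtrsim D(x).\tag{10}
$$

**Step 2: decomposition.** Consider the piecewise linear hat functions on $(0,\infty)$ with nodes $\dots,\frac14,\frac12,1,2,3,\dots$. Their products form a partition of unity. This gives $f=\sum_zf_z$, indexed by vectors $z$ of nodes.

The piece $f_z$ is supported on a box with sides $\asymp\bar z_j$, on which $D(x)\asymp D(z)$. It satisfies $f_z\lesssim f(z)$ and $|\partial_jf_z|\lesssim f(z)/\bar z_j$.

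For a large constant $C_0$, retain the $O(\Lambda^p)$ pieces with $z\in[\delta^{C_0},C_0\Lambda]^p$. The other pieces have total mass at most $\delta^2$.

Fix a retained $z$ and a maximizing basis $J$ for it. Let $q_{z,t}$ be given by (9) with $f_z$ in place of $f$. Define

$$
\rho(z)=\max\Big(\{1\}\cup\big\{\bar z_i/\bar z_j:\ i\in[p],\ j\in J,\ (\mathbf B_J^{-1}\dot B_i)_j\not\equiv0\text{ along the curve}\big\}\Big).
$$

By (9), $q_{z,t}\lesssim D(z)$. By (8), its support has volume $\lesssim\operatorname{vol}(z)$.

For fixed $v$ and $y_{J^c}$, we have $\dot y_J=-\mathbf B_J^{-1}\dot{\mathbf B}y$. On the box, $y_i\lesssim\Lambda\bar z_i$. Differentiating (9) therefore gives $|\partial_tq_{z,t}|\lesssim\Lambda\rho(z)D(z)$. Hence

$$
\|q_{z,0}-q_{z,\delta}\|_\infty\lesssim\Lambda D(z)\min\{1,\delta\rho(z)\}.\tag{11}
$$

**Step 3: the background.** The next lemma shows that a piece with large $\rho$ has little mass, or lies where the full density is much larger than its own.

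**Lemma B.4.** *For each $z$ there is $G(z)\ge1$ such that*

$$
q_t\gtrsim G(z)D(z)\ \text{ on }\operatorname{supp}q_{z,t},\qquad\text{and}\qquad \frac{m(z)}{G(z)}\lesssim\rho(z)^{-\kappa}.
$$

*Proof.* For $\tau\in(0,1)$, let $F_\tau$ be the smallest flat containing $\{j:\bar z_j>\tau\}$. These flats grow as $\tau$ decreases. By (8), $\{j\in J:\bar z_j>\tau\}$ is a basis of $F_\tau$. Consequently,

$$
m(z)\lesssim\exp\Big(-\int_0^1a(F_\tau)\frac{d\tau}\tau\Big),\qquad
\operatorname{vol}(z)=\exp\Big(-\int_0^1(d-\dim U_{F_\tau})\frac{d\tau}\tau\Big).\tag{12}
$$

Call $\tau$ *active* if $a(F_\tau)<2$ and $e(F_\tau)>0$, and set

$$
G(z)=\exp\int_{\text{active }\tau}e(F_\tau)\frac{d\tau}{\tau}.
$$

*The second assertion.* It is immediate if $\rho(z)=1$. Otherwise, let $(i,j)$ attain $\rho(z)$, and let $\bar z_j\le\tau<\bar z_i$. Then $i\in F_\tau$ and $U_{F_\tau}\subseteq U_{J\setminus\{j\}}$. Somewhere on the curve, $\dot B_i\notin U_{J\setminus\{j\}}$. So $U_{F_\tau}$ is not constant, which implies $\kappa(F_\tau)\ge\kappa$.

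If such a $\tau$ is active, then $a(F_\tau)+e(F_\tau)\ge\kappa$. If it is not, then $a(F_\tau)\ge\kappa$, because $\kappa\le2$. Integrating over $[\bar z_j,\bar z_i)$ and using (12) proves the assertion.

*The first assertion.* If no level is active, it follows from (10). Otherwise, we move each point of the box along the kernel of $\mathbf B(t)$ to a point where $D$ is larger.

Let $\tau_1$ be the supremum of the active levels. Let $F^*$ be the flat at levels just below $\tau_1$, and let $C^*$ be its mixed class with $\alpha(C^*)>1$. A flat containing $F^*$ either contains $C^*$ or is disjoint from it. So there are two cases for $\tau<\tau_1$.

- If $F_\tau\supseteq C^*$, then $a(F_\tau)<1$, and $\tau$ is not active.
- If $F_\tau\cap C^*=\emptyset$, then $C^*$ lies in a mixed class $C_\tau$ of $F_\tau$. Since $a(F_\tau)<2$, no other class has total shape above one. So $\tau$ is active and $e(F_\tau)=\alpha(C_\tau)-1$.

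The active levels thus form an interval $[\tau_0,\tau_1)$, on which $C_\tau$ grows as $\tau$ decreases. For $k\in C_{\tau_0}$, let $[\tau_0,\sigma_k)$ be the set of active levels with $k\in C_\tau$. Then $z_k\le\tau_0<\sigma_k$, and $\sigma_k=\tau_1$ for $k\in C^*$.

At levels just below $\sigma_k$, some $k'\in C^*$ points opposite to $k$ in the quotient. Hence there is $\eta^k\in\ker\mathbf B(t)$ with $\eta^k_k=1$ and $\eta^k_{k'}>0$, whose other entries are supported on $\{j\in J:\bar z_j\ge\sigma_k\}$. These vectors come from finitely many linear relations with continuous coefficients, so $\|\eta^k\|\lesssim1$.

For $x\in\operatorname{supp}f_z$ and a small constant $c>0$, put

$$
x'=x+c\sum_{k\in C_{\tau_0}}\sigma_k\eta^k .
$$

Then $\mathbf B(t)x'=\mathbf B(t)x$. For $j\notin C_{\tau_0}$, we have $|x'_j-x_j|\le\bar x_j/2$. For $k\in C_{\tau_0}$, all increments are nonnegative. Only indices in $C^*$ serve as partners $k'$, so $x'_k\asymp\sigma_k$.

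Hence $D(x')\asymp D(z')$, where $z'$ is obtained from $z$ by replacing $z_k$ with $\sigma_k$ for $k\in C_{\tau_0}$. Now

$$
\frac{m(z')}{m(z)}\gtrsim\prod_{k\in C_{\tau_0}}\Big(\frac{\sigma_k}{\tau_0}\Big)^{\alpha_k}=\exp\int_{\tau_0}^{\tau_1}\alpha(C_\tau)\frac{d\tau}\tau .
$$

At an active level, the flat of $z'$ is $F_\tau\cup C_\tau$, whose span has one more dimension. At all other levels it is $F_\tau$. By (12), $\operatorname{vol}(z')/\operatorname{vol}(z)=\tau_1/\tau_0$. Therefore $D(x')\gtrsim G(z)D(z)$. Applying (10) at $x'$ completes the proof. ∎

**Step 4: summation.** The difference $q_{z,0}-q_{z,\delta}$ is supported on a set of volume $\lesssim\operatorname{vol}(z)$. On that set, $q_0+q_\delta\gtrsim G(z)D(z)$. By (11), Lemma B.4 and $\kappa\le2$,

$$
\int\frac{(q_{z,0}-q_{z,\delta})^2}{q_0+q_\delta}\lesssim\Lambda^2\,\frac{m(z)}{G(z)}\min\{1,\delta\rho(z)\}^2\lesssim\Lambda^2\rho(z)^{-\kappa}(\delta\rho(z))^\kappa=\Lambda^2\delta^\kappa .
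$$

For the sum of the discarded pieces, the corresponding integral is at most twice their mass, hence at most $2\delta^2$. Finally, $(\sqrt{q_0}-\sqrt{q_\delta})^2\le(q_0-q_\delta)^2/(q_0+q_\delta)$. The Cauchy–Schwarz inequality over the $O(\Lambda^p)$ terms gives (7). ∎

### B.3 Proof of Theorem 3.4

We use the multivariate form of Prokhorov's theorem (see Bally & Caramellino, 2016). For i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has a nonzero absolutely continuous component.

Fix Gamma noises, and let $\mathbf m(x)$ list the monomials of degrees $1,\dots,k$ in $x\in\mathbb R^p$. The covariance of $\mathbf m(X)$ is nonsingular. No nonconstant polynomial has identically zero gradient. So for large $n_0$, the polynomial map $(x^1,\dots,x^{n_0})\mapsto\sum_i\mathbf m(x^i)$ is a submersion at some point, and hence almost everywhere. Prokhorov's theorem applies, and $\mathbb P_n\mathbf m(X)$ is within $o(1)$ in total variation of the Gaussian with the same mean and covariance.

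The sample moments of $\mathbf V$ up to order $k$ equal $\mathbf L(\mathbf A)\,\mathbb P_n\mathbf m(X)$. The matrix $\mathbf L(\mathbf A)$ is smooth in $\mathbf A$, and it has full row rank because $\mathbf B$ does.

Take two parameters at distance $c/\sqrt n$ along a direction with $\dot b\neq0$. The corresponding Gaussian images have total variation distance $O(c)+o(1)$. The same then holds for the sample moments, and for the sample cumulants, which are functions of them. The two effects differ by $\asymp c/\sqrt n$. For small $c$, the two-point argument gives the claim. ∎
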